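\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\lift}{lift}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Backward Stable Method for Shifted L-BFGS Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a direct method for $(B+G)x=r$, where $B$ is a limited-memory BFGS
matrix and $G$ is symmetric positive semidefinite. In floating-point
arithmetic, its output is the exact solution of a shifted L-BFGS system whose
secant pairs, shift and right-hand side are all close to the given ones. The
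relative perturbations are of order $nk^3u+ku_G$, where $n$ is the dimension,
$k$ the memory, $u$ the unit roundoff, and $u_G$ the backward error of the
routines supplied for $G$. The bound involves no condition number, and the
pairs need only have positive curvature. This removes the three quantitative
hypotheses of the stability theorem of Erway, Jain and Marcia and strengthens
its conclusion to backward stability, at the same order of cost for large
$n$. We also show that their recursion and the compact representation can
both amplify one rounding error exponentially in $k$, on a well-conditioned
problem that satisfies those hypotheses.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the accurate solution of shifted limited-memory BFGS
(L-BFGS) systems
\begin{equation}\label{eq:main}
(B_k+G)x=r.
\end{equation}
Here $B_k\in\R^{n\times n}$ is the L-BFGS matrix generated from
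$B_0=\gamma^{-1}I$ by $k\ge1$ pairs $(s_j,y_j)$, and $G$ is a symmetric
positive-semidefinite matrix for which systems with $G+aI$, $a>0$, can be
solved stably. Trust-region and regularization methods lead to
\eqref{eq:main} with $G=\sigma I$, where $\sigma\ge0$ may be arbitrarily
small. Preconditioners for interior-point methods lead to diagonal or banded
shifts, which may be very ill conditioned; see \cite{EJM}.

Erway, Jain and Marcia \cite{EJM}, extending \cite{EM12}, solve
\eqref{eq:main} by $2k$ applications of the Sherman--Morrison--Woodbury (SMW)
formula. Their recursion takes $O(nk^2)$ operations and $2k+1$ solves with
$G+\gamma^{-1}I$, and it remains in use \cite{RMO}. Their Theorem~1 assumes
that these solves are stable and that
\begin{equation}\label{eq:old}
y_j^Ts_j\ge\delta,\qquad \sum\nolimits_j\|y_j\|^2\le\eta,\qquad
\gamma\lambda_{\min}(G)>\epsilon
\end{equation}
for positive constants $\delta,\eta,\epsilon$. It concludes that the recursion
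is stable, in the sense that the SMW denominators stay away from zero. It does
not bound the error in the computed solution. The hypotheses also matter in
practice: the last one excludes 22 of the 67 test problems in \cite{EJM}.

Later solvers and eigenvalue methods for limited-memory matrices
\cite{BGZY,EM15,EM17} rest on the compact representation of Byrd, Nocedal and
Schnabel \cite{BNS}. For general low-rank modifications, Goldfarb and
Scheinberg \cite{GS} replace the SMW formula by a product-form Cholesky
factorization, and Yip \cite{Yip} and Ma et al.\ \cite{MBGD} bound the errors
of the formula. Hashemi and Nakatsukasa \cite{HN25,HN26} analyze the rank-one
formula and two stabilized variants; their backward error bounds contain
condition numbers or growth factors. These general results treat the low-rank
factors as data. In \eqref{eq:main} the factors must first be computed from
the pairs. We show that accuracy can be lost at that stage, even if the
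ensuing low-rank solve is exact.

Our main result, Theorem~\ref{thm:main}, is that a different direct method is
backward stable with respect to the pairs themselves. Its output satisfies
\[
(\widetilde B_k+\widetilde G)\hat x=\tilde r,
\]
where $\widetilde B_k$ is the exact L-BFGS matrix of nearby pairs with the
same $\gamma$, the matrix $\widetilde G$ is positive semidefinite and near $G$,
and $\tilde r$ is near $r$. None of the conditions \eqref{eq:old} is needed,
and $G$ may be singular or zero. We know of no earlier result of this kind,
even for $G=0$.

The method updates an eigendecomposition of $B_j$ in such a way that each
rounding error is either a perturbation of the current pair or a congruence
close to the identity. The BFGS update commutes with congruences, so these
errors can be moved into the data without being amplified. Several of the
tools are classical. The secular equations are due to Golub \cite{Golub} and
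to Bunch, Nielsen and Sorensen \cite{BuNS}. Recomputing the updating vector
from the computed roots, and bounding the resulting change, is due to Gu and
Eisenstat \cite{GE}. Writing errors as congruences is standard in relative
perturbation theory \cite{EI}, and QR reductions of limited-memory matrices
appear in \cite{BGZY,EM15}.

Five sections follow. Section~2 collects facts about L-BFGS matrices,
Section~3 describes the method, and Section~4 proves its stability. Section~5
gives examples on which the earlier formulas fail, and Section~6 concludes.

\section{Limited-memory BFGS matrices}

Throughout, $\|\cdot\|$ is the two-norm and $\preceq$ is the semidefinite
order. For a positive-definite $B$ and vectors with $y^Ts>0$, put
\[
\Sc(B,s)=B-\frac{Bss^TB}{s^TBs},\qquad
\Bc(B,s,y)=\Sc(B,s)+\frac{yy^T}{y^Ts}.
\]
The L-BFGS matrix $B_k$ is defined by $B_0=\gamma^{-1}I$, $\gamma>0$, and
$B_{j+1}=\Bc(B_j,s_j,y_j)$. Every $B_j$ is positive definite, and
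$B_{j+1}s_j=y_j$. We write $S=[s_0\cdots s_{k-1}]$ and $Y=[y_0\cdots y_{k-1}]$.

Two well-known identities follow by direct calculation. For every nonsingular
$W$,
\begin{equation}\label{eq:inv}
W^T\Bc(B,s,y)W=\Bc(W^TBW,\;W^{-1}s,\;W^Ty),
\end{equation}
and this change of variables preserves $y^Ts$. Also, with $\|v\|_B^2=v^TBv$,
\begin{equation}\label{eq:var}
v^T\Bc(B,s,y)v=\min_{t\in\R}\|v-ts\|_B^2+\frac{(y^Tv)^2}{y^Ts}.
\end{equation}

The recursion of \cite{EJM} applies the SMW formula to the \emph{unrolled
form} \cite{NW}
\begin{equation}\label{eq:unroll}
B_k=B_0+\sum_{j<k}(b_jb_j^T-a_ja_j^T),\qquad
a_j=\frac{B_js_j}{\sqrt{s_j^TB_js_j}},\quad b_j=\frac{y_j}{\sqrt{y_j^Ts_j}},
\end{equation}
in which $B_js_j$ is evaluated as
$B_0s_j+\sum_{i<j}[(b_i^Ts_j)b_i-(a_i^Ts_j)a_i]$. The \emph{compact form}
\cite{BNS} is
\begin{equation}\label{eq:compact}
B_k=B_0-\Psi\Gamma^{-1}\Psi^T,\qquad \Psi=[B_0S\;\;Y],\qquad
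\Gamma=\begin{pmatrix}S^TB_0S&L\\ L^T&-\diag(y_j^Ts_j)\end{pmatrix},
\end{equation}
where $L$ is the strictly lower triangular part of $S^TY$. Both forms
represent small eigenvalues of $B_j$ as differences of much larger terms. The
method below stores the eigenvalues themselves.

\section{A spectral method for shifted L-BFGS systems}

We use the standard model of binary floating-point arithmetic \cite{Higham}.
Each arithmetic operation and square root has relative error at most $u$,
there is no overflow or underflow, and $\fl(\cdot)$ denotes a computed value.
The entries of $S$, $Y$ and $r$, the scalar $\gamma$, and a bound
$\nu\ge\|G\|$ are given as floating-point numbers. The shift is accessed
through a solver, which maps $a>0$ and $q$ to a vector $z$, and through a
product routine. We assume that
\begin{equation}\label{eq:oracle}
\|(G+aI)z-q\|\le u_G(\nu+a)\|z\|,\qquad \|\fl(Gv)-Gv\|\le u_G\,\nu\|v\|.
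\end{equation}
The first inequality is normwise backward stability of the solver. The product
routine is only a convenience; see the end of Section~4. Put
\begin{equation}\label{eq:par}
m=\min\{n,2k+1\},\quad \epsilon_0=nk^2u+u_G,\quad
\tau=c_1m^2u,\quad \theta=c_2k\epsilon_0 .
\end{equation}
Here $c_1,c_2\ge1$ are absolute constants fixed in Section~4, and $\tau$ and
$\theta$ are rounded up to floating-point numbers.

\subsection{Secular equations}
Let $D=\diag(d_i)$ with $0\le d_1<\dots<d_m$, and put $d_{m+1}=\infty$. Let
$z\in\R^m$ have no zero entry, let $\rho\ge0$, and define
\[
f(\lambda)=\rho+\sum_{i=1}^m\frac{z_i^2}{d_i-\lambda}.
\]
Put $(m',\kappa)=(m,\rho)$ if $\rho>0$, and $(m',\kappa)=(m-1,\|z\|^2)$ if
$\rho=0$. The function $f$ increases between its poles and has $m'$ roots
$\lambda_j\in(d_j,d_{j+1})$. The following is a bisection version of the method
of \cite{GE}.

\begin{algorithm}[Secular decomposition of $(d,z,\rho)$]\label{alg:sec}\leavevmode
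\begin{enumerate}
\item For $j=1,\dots,m'$:
\begin{enumerate}
\item Set $h\leftarrow\min\{(d_{j+1}-d_j)/2,\;2\|z\|^2/\rho\}$, where
$1/0=\infty$.
\item If $\fl(f(d_j+h))\ge0$, set $(o,\varsigma)\leftarrow(j,1)$. Otherwise set
$(o,\varsigma)\leftarrow(j+1,-1)$.
\item Start from $[\mu_-,\mu_+]=[0,h]$. While $\mu_+-\mu_->32u\mu_+$, compute
the midpoint $\mu$, and let it replace $\mu_-$ if
$\varsigma\fl(f(d_o+\varsigma\mu))<0$ and $\mu_+$ otherwise.
\item Let $\hat\lambda_j=d_o+\varsigma\mu_+$.
\end{enumerate}
Every point $\lambda=d_o+\varsigma\mu$, including $d_j+h$ and $\hat\lambda_j$,
is kept as an unevaluated sum, and $d_i-\lambda$ is computed as
$(d_i-d_o)-\varsigma\mu$.
\item Compute
\begin{equation}\label{eq:lowner}
\hat z_i=\sign(z_i)\left(\kappa\,
\frac{\prod_{j\le m'}(\hat\lambda_j-d_i)}{\prod_{l\ne i}(d_l-d_i)}\right)^{1/2},
\qquad w_j=(D-\hat\lambda_jI)^{-1}\hat z.
\end{equation}
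\item Return the rounded numbers $\hat\lambda_j$ and the matrix $U$ obtained by
normalizing the columns of $[w_1\cdots w_m]$ if $\rho>0$, or of
$[\hat z\;w_1\cdots w_{m-1}]$ if $\rho=0$.
\end{enumerate}
\end{algorithm}

If the $d_i$ are distinct but not sorted, we sort them first and absorb the
permutation in $U$. Two small modifications of the input take the place of
deflation. The operation $\sep(d)$ visits the entries of $d$ in increasing
order and raises each, if necessary, to $\fl((1+4u)d^-)$, where $d^-$ is the new
value of its predecessor. The operation $\lift(z)$ computes $t=\fl(\tau\|z\|)$
and replaces every entry of modulus less than $t$ by $t$.

\subsection{One BFGS update}
In the eigenvector basis of the current matrix, an update takes two secular
equations. The first diagonalizes $\Sc(\Lambda,s)$ by working with
$\Lambda^{-1}$, and assigns the eigenvalue zero exactly. The second adds the
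rank-one term. Its denominator is taken from the rotated vector $z$ rather than
from a separate evaluation of $y^Ts$. This keeps the two halves of the update
consistent when $y$ and $s$ are nearly orthogonal.

\begin{algorithm}[Update of a positive diagonal $\Lambda\in\R^{m\times m}$ by
$(s,y)$]\label{alg:upd}\leavevmode
\begin{enumerate}
\item Apply Algorithm~\ref{alg:sec} to
$\bigl(\sep(1/\Lambda_{11},\dots,1/\Lambda_{mm}),\,\lift(s),\,0\bigr)$. Call the
output $\beta_1,\dots,\beta_{m-1}$ and $U_1$.
\item Set $z\leftarrow U_1^Ty$; \ $z_1\leftarrow\max\{z_1,0\}$; \
$z\leftarrow\lift(z)$; \ $\rho\leftarrow z_1\|s\|$.
\item Apply Algorithm~\ref{alg:sec} to
$\bigl(\sep(0,1/\beta_1,\dots,1/\beta_{m-1}),\,z,\,\rho\bigr)$. Call the output
$\Lambda_+$ (as a diagonal matrix) and $U_2$.
\end{enumerate}
\end{algorithm}

\subsection{The shifted system}
A superscript $\flat$ selects the first $m$ rows of a vector or matrix. Vectors
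in $\R^m$ are padded with zeros when they are used in $\R^n$.

\begin{algorithm}[Solution of $(B_k+G)x=r$]\label{alg:main}\leavevmode
\begin{enumerate}
\item Compute a Householder factorization
$[S\;Y\;r]=Q\left(\begin{smallmatrix}R\\0\end{smallmatrix}\right)$, where $R$ has
$m$ rows. Set $\alpha\leftarrow1/\gamma$ and $\Lambda\leftarrow\alpha I_m$.
\item For $j=0,\dots,k-1$, apply Algorithm~\ref{alg:upd} to $\Lambda$ and the
columns of $R$ that correspond to $s_j$ and $y_j$. Set
$\Lambda\leftarrow\Lambda_+$ and $R\leftarrow U_2^T(U_1^TR)$, and keep
$U^{(j)}=U_1U_2$ in factored form.

Afterwards let $\bar r$ be the last column of $R$. Define, without forming
them,
\begin{gather*}
P=Q\diag(U^{(0)}\cdots U^{(k-1)},I),\qquad \bar\Lambda=\diag(\Lambda,\alpha I),\\
H=P^TGP+\theta\nu I,\qquad C=H+\alpha I.
\end{gather*}
A solve with $C$ applies $P$, then the solver with $a=\fl(\alpha+\theta\nu)$,
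then $P^T$. Products with $H$ are formed in the same way.
\item For $i=1,\dots,m$, let $q_i\in\R^m$ be the last column of the orthogonal
factor in a Householder factorization of $[p_1\cdots p_{i-1}]^\flat$, with
$q_1=e_m$. Solve $Cz_i=q_i$, set $v_i\leftarrow z_i/\|z_i\|$, and solve
$Cp_i=v_i$.
\item With $V=[v_1\cdots v_m]$, set
$M\leftarrow(\Lambda+\nu I)^{-1}(\Lambda V^\flat+(HV)^\flat)$ and
$b\leftarrow(\Lambda+\nu I)^{-1}\bar r$.
\item Solve $M\xi=b$ by Householder QR, replacing any zero diagonal entry of the
triangular factor by $u$. Set $w\leftarrow V\xi$ and return
$\hat x\leftarrow Pw$.
\end{enumerate}
\end{algorithm}

Steps 3--5 solve $(\bar\Lambda+H)w=\bar r$. The matrices $\bar\Lambda+H$ and $C$
have the same last $n-m$ rows, so $w\in C^{-1}\R^m$. In exact arithmetic Step~3
builds an orthonormal basis of this subspace, since $v_j^Tz_i=p_j^Tq_i=0$ for
$j<i$. Auxiliary solves are used for a related purpose in Govaerts' method for
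bordered systems \cite{Gov}.

Each bisection takes $O(\log(1/u))$ steps by Lemma~\ref{lem:sec} below. The
method therefore needs at most $4k+2$ solves with one matrix $G+aI$, at most
$2k+1$ products with $G$, and
\[
O\bigl(nk^2+k^4+k^3\log(1/u)\bigr)
\]
further operations, all in working precision.

\section{Stability}

In this section $O(\cdot)$ hides absolute constants only, and a vector or matrix
written $O(t)$ has norm $O(t)$. We assume that $k\epsilon_0\le c_0$. The constant
$c_1$ is fixed in Lemma~\ref{lem:sec}, then $c_2$ in Lemma~\ref{lem:solve}, and
finally $c_0$ is taken sufficiently small. Since $m\le\min\{n,3k\}$, the numbers
$nmu$, $km^{3/2}u$ and $m^{5/2}u$ are all $O(\epsilon_0)$.

We use the following standard facts \cite[Lemma~19.3, Theorems~19.4
and~8.5]{Higham}. Householder QR with $t$ reflectors, applied to a matrix with
$p$ rows, computes the exact triangular factor of a matrix whose columns have
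been perturbed by relative amounts $O(ptu)$. The corresponding factor $Q$ is
exactly orthogonal, and the stored reflectors apply $Q$ or $Q^T$ to a vector $v$
with error $O(ptu)\|v\|$. Back substitution of order $m$ is exact for a matrix
whose entries have been perturbed by relative amounts $O(mu)$.

In the first lemma, $\hat\lambda_j$ is the exact value of the unevaluated sum,
and $\hat z$ and $U$ are defined from these values by exact evaluation of
Steps 2 and 3. Part (a) and the factorization in (b) follow Gu and Eisenstat
\cite{GE}. We give a full proof because we also need the case $\rho=0$ and the
relative accuracy of $\hat z_1$.

\begin{lemma}\label{lem:sec}
Suppose that $0\le d_1<\dots<d_m$, $\rho\ge0$, and $|z_i|\ge\tau\|z\|/2>0$ for all
$i$. Then each bisection in Algorithm~\ref{alg:sec} ends after $O(\log(1/u))$
steps, and $\hat\lambda_j\in(d_j,d_{j+1})$. The matrix $U$ is orthogonal, and its
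entries are computed with relative error $O(mu)$. Moreover:
\begin{enumerate}
\item[(a)] $\|\hat z-z\|=O(m^2u)\|z\|$.
\item[(b)] If $\rho>0$, then $D+\hat z\hat z^T/\rho=U\diag(\hat\lambda_j)U^T$. If
also $d_1=0$, then $\hat z_1=z_1(1+O(m^2u))$.
\item[(c)] If $\rho=0$ and $d_1>0$, then $Ue_1=\hat z/\|\hat z\|$ and
\[
\Sc(D^{-1},\hat z)=U\diag(0,1/\hat\lambda_1,\dots,1/\hat\lambda_{m-1})U^T.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The bisection.} Put $g(\lambda)=\sum_iz_i^2/|d_i-\lambda|$. Since
$h\le(1+u)(d_{j+1}-d_j)/2$, every trial point $\lambda=d_o+\varsigma\mu$ lies in
$(d_j,d_{j+1})$. Its distance is at least $\mu$ from the poles on the side of
$d_o$, and at least $0.9h$ from the others. Hence $|d_i-d_o|\le3|d_i-\lambda|$,
and each $d_i-\lambda$ is computed with relative error $O(u)$. The error in
$\fl(f(\lambda))$ is therefore $O(mu)(\rho+g)$. As $\rho\le|f|+g$, the sign test
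can be wrong only where $|f|=O(mu)g$. The same distance bounds give
\begin{equation}\label{eq:move}
|f(\lambda')-f(\lambda)|+|g(\lambda')-g(\lambda)|=O(u)g(\lambda)
\quad\text{if }\lambda'-\lambda=O(u)\mu .
\end{equation}

We claim that $\varsigma f\ge-O(mu)g$ at $d_o+\varsigma h$. If $\varsigma=1$,
this follows from the sign test. If $h$ equals the second entry of the minimum,
then $g(d_j+h)\le0.6\rho$, so the computed value of $f(d_j+h)$ is positive and
$\varsigma=1$. Thus $\varsigma=-1$ occurs only when $j<m$ and $h$ is the computed
half gap. In that case $d_{j+1}-h=d_j+h+O(u)h$, and the claim follows from the
sign test and \eqref{eq:move}. Consequently, throughout the bisection,
$\varsigma f\ge-O(mu)g$ at offset $\mu_+$, and $\varsigma f\le O(mu)g$ at offset
$\mu_-$ if $\mu_->0$.

Since $\rho\le3\|z\|^2/h$, the positive terms of $\varsigma f(d_o+\varsigma\mu)$
sum to at most $5\|z\|^2/h$. One of the negative terms is $-z_o^2/\mu$. If
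$\mu\le\tau^2h/40$, its modulus is at least $10\|z\|^2/h$, so the computed sign
is negative. Hence $\mu_+>\tau^2h/40$ at all times. Each step multiplies the
width of the bracket by at most $0.6$, and $\tau\ge u$, so the loop ends after
$O(\log(1/u))$ steps. At that point $\mu_->0$, and \eqref{eq:move} gives
\begin{equation}\label{eq:res}
|f(\hat\lambda_j)|\le\chi\, g(\hat\lambda_j),\qquad \chi=O(mu).
\end{equation}
The constant in $\chi$ does not depend on $c_1$. We fix $c_1$ so that
$\tau\ge2m\chi$.

\emph{The factorizations.} By interlacing, the radicands in \eqref{eq:lowner}
are positive. Partial fractions give
\[
\kappa\,\frac{\prod_j(\hat\lambda_j-\lambda)}{\prod_l(d_l-\lambda)}
=\rho+\sum_i\frac{\hat z_i^2}{d_i-\lambda}.
\]
Thus $\hat z^Tw_j=-\rho$, and
$(\hat\lambda_j-\hat\lambda_l)w_j^Tw_l=\hat z^Tw_j-\hat z^Tw_l=0$. So $U$ is
orthogonal in both cases. Next, $Dw_j=\hat\lambda_jw_j+\hat z$, which gives the
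factorization in (b). In case (c) let $N=\Sc(D^{-1},\hat z)$. Then $N\hat z=0$,
and $NDw_j=w_j$ because $\hat z^Tw_j=0$. Hence $Nw_j=w_j/\hat\lambda_j$, which
proves (c). The entries of $U$ are obtained from accurately computed differences
by products, quotients, square roots and sums of positive numbers, so their
relative errors are $O(mu)$.

\emph{The change in $z$.} Fix $j$, and put
\[
\Delta=|\hat\lambda_j-\lambda_j|,\quad a_i=|d_i-\lambda_j|,\quad
\hat a_i=|d_i-\hat\lambda_j|,\quad \hat g=g(\hat\lambda_j),\quad
\Sigma=\Bigl(\sum_i\frac{z_i^2}{a_i\hat a_i}\Bigr)^{1/2}.
\]
Subtracting $f(\lambda_j)=0$ from $f(\hat\lambda_j)$ and using \eqref{eq:res}, we
obtain
\begin{equation}\label{eq:DS}
\Delta\Sigma^2\le\chi\hat g.
\end{equation}
The number $(a_i\hat a_i)^{-1/2}$ lies between $1/a_i$ and $1/\hat a_i$, and these
differ by $\Delta/(a_i\hat a_i)$. By the Cauchy--Schwarz inequality,
$\hat g\le\|z\|\Sigma+\Delta\Sigma^2$. Together with \eqref{eq:DS} this gives
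$\Delta\Sigma\le2\chi\|z\|$. Let $\ell_{ij}=\log(\hat a_i/a_i)$. The inequality
$|t|\le2|\sinh(t/2)|$ shows that $|\ell_{ij}|\le\Delta(a_i\hat a_i)^{-1/2}$.
Therefore
\[
\Bigl(\sum_iz_i^2\ell_{ij}^2\Bigr)^{1/2}\le2\chi\|z\|.
\]
With the exact roots in place of the $\hat\lambda_j$, formula \eqref{eq:lowner}
returns $z$. So $\hat z_i=z_ie^{t_i}$, where $t_i=\frac12\sum_j\ell_{ij}$. By the
triangle inequality, $(\sum_iz_i^2t_i^2)^{1/2}\le m\chi\|z\|$. In particular
$|t_i|\le2m\chi/\tau\le1$, so $|e^{t_i}-1|\le2|t_i|$, and (a) follows.

Finally let $d_1=0$, and put $g_-=\sum_{i\le j}z_i^2/\hat a_i$. From
$\rho+\hat g-2g_-=f(\hat\lambda_j)\le\chi\hat g$ we get $\hat g\le4g_-$. For
$i\le j$ we have $a_i\le a_1$, so $\Sigma^2\ge g_-/a_1$. Now \eqref{eq:DS} gives
$\Delta/a_1\le4\chi$. Thus $\ell_{1j}=O(\chi)$ for every $j$, and $t_1=O(m^2u)$.
\end{proof}

Since $\|U\|_F=\sqrt m$, the computed matrix applies $U$ or $U^T$ to a vector $v$
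with error $O(m^{3/2}u)\|v\|$. From now on $Q$, $U_1$, $U_2$ and $P$ denote the
exactly orthogonal matrices. The algorithm applies $P$ and $P^T$ with relative
error $O(\epsilon_0)$.

The next lemma is the central step. It shows that a computed update contains no
additive error, whatever the spread of the eigenvalues.

\begin{lemma}\label{lem:upd}
Let $\Lambda$ be a positive diagonal matrix, and let $s,y\ne0$ satisfy
$y^Ts\ge-\zeta\|y\|\|s\|$ with $0\le\zeta\le1/4$. Then Algorithm~\ref{alg:upd}
returns a positive diagonal $\Lambda_+$. With $U=U_1U_2$, there are $X$, $s'$ and
$y'$ such that $y'^Ts'>0$ and
\begin{gather*}
U\Lambda_+U^T=X^T\Bc(\Lambda,s',y')X,\qquad X=I+O(mu),\\
s'=s+O(m^{5/2}u)\|s\|,\qquad y'=y+O(\zeta+m^{5/2}u)\|y\|.
\end{gather*}
\end{lemma}

\begin{proof}
On a nonnegative vector with at most one zero entry, $\sep$ produces distinct
entries and multiplies each by $1+O(mu)$. On a nonzero vector, $\lift$ makes a
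relative change $O(\sqrt m\,\tau)=O(m^{5/2}u)$, and its result satisfies the
hypothesis on $z$ in Lemma~\ref{lem:sec}.

Let $D_1$ and $D_2$ be the diagonal matrices passed to Algorithm~\ref{alg:sec}.
Then $D_1^{-1}=Z\Lambda Z$ for a diagonal $Z=I+O(mu)$. By
Lemma~\ref{lem:sec}(a) and (c), there is $\hat s=s+O(m^{5/2}u)\|s\|$ with
$U_1e_1=\hat s/\|\hat s\|$ and
\begin{equation}\label{eq:half1}
\Sc(Z\Lambda Z,\hat s)=U_1E^{-1}D_2E^{-1}U_1^T .
\end{equation}
Here the diagonal matrix $E=I+O(mu)$ accounts for rounding, inverting and
separating the roots. Since $(D_2)_{11}=0$, we may take $E_{11}=1$.

The first entry of $U_1^Ty$ is
$\hat s^Ty/\|\hat s\|\ge-(\zeta+O(m^{5/2}u))\|y\|$. Hence the vector that is
lifted in Step~2 is nonzero, and after that step
\[
z=U_1^Ty+O(\zeta+m^{5/2}u)\|y\|,\qquad z_1>0,\qquad\rho>0 .
\]
By Lemma~\ref{lem:sec}(a) and (b), there are $\hat z=z+O(m^2u)\|z\|$ and a
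diagonal $F=I+O(u)$ such that
\begin{equation}\label{eq:half2}
D_2+\hat z\hat z^T/\rho=U_2F^{-1}\Lambda_+F^{-1}U_2^T,\qquad
\hat z_1=z_1(1+O(m^2u)).
\end{equation}
Since $\rho=\fl(z_1\|s\|)$, the number $t=\hat z_1\|\hat s\|/\rho$ equals
$1+O(m^{5/2}u)$, however small $z_1$ is. Define $\hat y=t\,U_1E^{-1}\hat z$. Then
$\hat y=y+O(\zeta+m^{5/2}u)\|y\|$, and
\[
\hat y^T\hat s=t\hat z_1\|\hat s\|=t^2\rho>0,\qquad
\frac{\hat y\hat y^T}{\hat y^T\hat s}
=U_1E^{-1}\frac{\hat z\hat z^T}{\rho}E^{-1}U_1^T .
\]
Adding the last identity to \eqref{eq:half1} and using \eqref{eq:half2}, we find
\[
\Lambda_+=(U_1EU_2F)^T\,\Bc(Z\Lambda Z,\hat s,\hat y)\,(U_1EU_2F).
\]
By \eqref{eq:inv},
$\Bc(Z\Lambda Z,\hat s,\hat y)=Z\Bc(\Lambda,Z\hat s,Z^{-1}\hat y)Z$. The lemma
follows with $s'=Z\hat s$, $y'=Z^{-1}\hat y$ and $X=ZU_1EU_2FU^T$.
\end{proof}

Errors of this form accumulate only linearly over the updates.

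\begin{lemma}\label{lem:fact}
Suppose that $y_j^Ts_j>0$ for all $j$. After Step~2 of
Algorithm~\ref{alg:main}, we have $P\bar r=r+O(\epsilon_0)\|r\|$ and
\[
P\bar\Lambda P^T=W^TB_k'W,\qquad W=I+O(\epsilon_0).
\]
Here $B_k'$ is the L-BFGS matrix generated from $\gamma^{-1}I$ by pairs
$(s_j',y_j')$ with $y_j'^Ts_j'>0$, $s_j'=s_j+O(\epsilon_0)\|s_j\|$ and
$y_j'=y_j+O(\epsilon_0)\|y_j\|$.
\end{lemma}

\begin{proof}
Let $P_j=Q\diag(U^{(0)}\cdots U^{(j-1)},I)$, let $\Lambda_j$ be the value of
$\Lambda$ after $j$ updates, and put $\bar B_j=P_j\diag(\Lambda_j,\alpha I)P_j^T$.
We construct the pairs inductively so that $\bar B_j=W_j^TB_j'W_j$ with
$W_j=W_0X_0\cdots X_{j-1}$ and $X_i=I+O(mu)$. For $j=0$ take
$W_0=\sqrt{\alpha\gamma}\,I=I+O(u)$. Every such $W_j$ is $I+O(kmu)$.

After $j$ updates, each column of $R$ equals $P_j^T$ times the corresponding
column of $[S\;Y\;r]$, with relative error
$O(nmu+km^{3/2}u)=O(\epsilon_0)$. For $j=k$ this is the assertion about $\bar r$.
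For $j<k$ it shows that Lemma~\ref{lem:upd} applies with $\zeta=O(\epsilon_0)$.
Extending its conclusion to $\R^n$ and conjugating by $P_j$ gives
\[
\bar B_{j+1}=X_j^T\Bc(\bar B_j,\bar s_j,\bar y_j)X_j,\qquad X_j=I+O(mu),
\]
where $\bar y_j^T\bar s_j>0$ and $\bar s_j,\bar y_j$ are within relative distance
$O(\epsilon_0)$ of $s_j,y_j$. Put $s_j'=W_j\bar s_j$ and $y_j'=W_j^{-T}\bar y_j$.
These vectors have the required properties, and \eqref{eq:inv} gives
\[
\bar B_{j+1}=(W_jX_j)^T\Bc(B_j',s_j',y_j')(W_jX_j). \qedhere
\]
\end{proof}

We turn to Steps 3--5. A residual of size $\epsilon_0\|\bar\Lambda+H\|\|w\|$
would be too large for our purpose, because $\|\bar\Lambda\|$ may greatly exceed
$\nu$. The row scaling in Step~4 lets us leave $\bar\Lambda$ unperturbed.

\begin{lemma}\label{lem:solve}
Suppose in addition that $0\preceq G\preceq\nu I$ and that \eqref{eq:oracle}
holds. Then Steps 3--5 of Algorithm~\ref{alg:main} run to completion. If $r\ne0$,
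there are a vector $x'\ne0$ and a symmetric matrix $G'$ such that
\[
(P\bar\Lambda P^T+G')x'=P\bar r,\qquad 0\preceq G'-G\preceq2\theta\nu I,\qquad
\hat x=x'+O(k\epsilon_0)\|x'\|.
\]
\end{lemma}

\begin{proof}
We may assume $\theta\le1$. The hidden constants in this proof then do not depend
on $c_2$. With $\omega=\alpha+\nu$, we have
$\theta\omega I\preceq C\preceq2\omega I$.

By \eqref{eq:oracle}, the norm of the solver's input is $O(\omega)$ times the norm
of its output. After including the errors in $a$ and in applying $P$ and $P^T$, a
computed solution of $Cz=q$ therefore satisfies
\begin{equation}\label{eq:solveC}
\|Cz-q\|\le\epsilon_1\omega\|z\|,\qquad\epsilon_1=O(\epsilon_0).
\end{equation}
For large $c_2$ we have $\epsilon_1\le\theta/2$, and so
\begin{equation}\label{eq:size}
\tfrac12\theta\omega\|z\|\le\|q\|\le3\omega\|z\|.
\end{equation}
Likewise, $Hv$ is computed with error $O(\epsilon_0)\nu\|v\|$.

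\emph{The basis.} The Householder bounds give $\|q_i\|=1+O(\epsilon_0)$, so
$z_i\ne0$. They also give $p_j^Tq_i=O(\epsilon_0)\|p_j\|\|q_i\|$ for $j<i$. Since
$C$ is symmetric,
\[
v_j^Tz_i=p_j^Tq_i+p_j^T(Cz_i-q_i)+(v_j-Cp_j)^Tz_i .
\]
By \eqref{eq:solveC} and \eqref{eq:size}, each term is
$O(\epsilon_0)\omega\|p_j\|\|z_i\|$, and $\omega\|p_j\|\le2\|v_j\|/\theta$. Also
$v_i=z_i/\|z_i\|+O(nu)$. Thus every entry of $V^TV-I$ is $O(\epsilon_0/\theta)$,
and $\|V^TV-I\|=O(m\epsilon_0/\theta)=O(1/c_2)$. For large $c_2$ this is at most
$1/2$.

\emph{The scaled residual.} Put $\Omega=\bar\Lambda+\nu I$ and
\[
A=\Omega^{-1}(\bar\Lambda+H)=I+\Omega^{-1}(H-\nu I).
\]
Since $\|H-\nu I\|\le\nu$, we have $\|A\|\le2$. The last $n-m$ rows of $A$ are
those of $C/\omega$, and $q_i$ vanishes in these rows. By \eqref{eq:solveC}, this
part of $Av_i$ is $O(\epsilon_0)$. The first $m$ rows of $Av_i$ are computed in
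Step~4 with error $O(\epsilon_0)$, because $\|\Omega^{-1}\bar\Lambda\|\le1$ and
$\nu\|\Omega^{-1}\|\le1$. Hence
\[
AV=\begin{pmatrix}M\\0\end{pmatrix}+O(\sqrt m\,\epsilon_0),\qquad\|M\|=O(1).
\]
Step~5 cannot break down. Including the replacement of zero diagonal entries, it
gives
\[
(M+O(m^{5/2}u))\,\xi=b+O(m^2u)\|b\|,\qquad w=V\xi+O(m^{3/2}u)\|\xi\|.
\]
It follows that $\|b\|=O(\|\xi\|)$ and $\|\xi\|\le2\|w\|$. Also
$\Omega^{-1}\bar r=b+O(u)\|b\|$, so $w\ne0$ when $r\ne0$. Combining these
relations, we obtain
\[
e:=\Omega^{-1}\bar r-Aw=O(\sqrt m\,\epsilon_0)\|w\|.
\]

\emph{Moving the residual into $G$.} Let $w'=w+e$. For large $c_2$ we have
$\|e\|\le\theta\|w'\|$; this is the last requirement on $c_2$. The residual of
$w'$ is
\[
\bar r-(\bar\Lambda+H)w'=\Omega e-(\bar\Lambda+H)e=(\nu I-H)e,
\]
and its norm is at most $\theta\nu\|w'\|$. A suitable multiple $N$ of a
reflection, or of the identity, maps $w'$ to this residual. The matrix $N$ is
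symmetric, $\|N\|\le\theta\nu$, and $(\bar\Lambda+H+N)w'=\bar r$. Take $x'=Pw'$
and $G'=P(H+N)P^T=G+\theta\nu I+PNP^T$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,c_1,c_2,c_3>0$ with the following property. Let
$\gamma>0$, let $y_j^Ts_j>0$ for $j=0,\dots,k-1$, and let
$0\preceq G\preceq\nu I$. Suppose that \eqref{eq:oracle} holds and that
$nk^3u+ku_G\le c_0$. Put
\[
\varepsilon=c_3\,(nk^3u+ku_G).
\]
Then Algorithm~\ref{alg:main} runs to completion, and its output satisfies
\[
(\widetilde B_k+\widetilde G)\,\hat x=\tilde r
\]
exactly. Here $\widetilde B_k$ is the L-BFGS matrix generated from $\gamma^{-1}I$
by pairs $(\tilde s_j,\tilde y_j)$ with $\tilde y_j^T\tilde s_j>0$, the matrix
$\widetilde G$ is symmetric positive semidefinite, and
\[
\|\tilde s_j-s_j\|\le\varepsilon\|s_j\|,\quad
\|\tilde y_j-y_j\|\le\varepsilon\|y_j\|,\quad
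\|\widetilde G-G\|\le\varepsilon\nu,\quad
\|\tilde r-r\|\le\varepsilon\|r\|.
\]
\end{theorem}

\begin{proof}
If $r=0$, then $\hat x=0$ and no perturbation is needed. Otherwise
Lemmas~\ref{lem:fact} and~\ref{lem:solve} give
\[
(B_k'+W^{-T}G'W^{-1})\,Wx'=W^{-T}P\bar r,\qquad
Wx'=\hat x+O(k\epsilon_0)\|\hat x\|.
\]
Write $Wx'=\beta T\hat x$, where $\beta=\|Wx'\|/\|\hat x\|$ and $T$ is the
rotation in the plane of these two vectors ($T=I$ if they are parallel). Then
$\beta=1+O(k\epsilon_0)$ and $T=I+O(k\epsilon_0)$. Define
\[
\tilde s_j=T^Ts_j',\quad\tilde y_j=T^Ty_j',\quad
\widetilde G=T^TW^{-T}G'W^{-1}T,\quad\tilde r=\beta^{-1}T^TW^{-T}P\bar r .
\]
An orthogonal congruence fixes $\gamma^{-1}I$, so \eqref{eq:inv} gives
$\widetilde B_k=T^TB_k'T$. Hence $(\widetilde B_k+\widetilde G)\hat x=\tilde r$.
The curvatures $\tilde y_j^T\tilde s_j=y_j'^Ts_j'$ are positive, and
$\widetilde G$ is congruent to $G'\succeq0$. The four bounds follow from the two
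lemmas, since $\theta=O(k\epsilon_0)$.
\end{proof}

We take $c_0$ so small that $\varepsilon\le1/2$. A trust-region shift then need
not be perturbed at all.

\begin{corollary}\label{cor:tr}
If $G=\sigma I$ with $\sigma\ge0$ and $\nu=\sigma$, then Theorem~\ref{thm:main}
holds with $\widetilde G=\sigma I$ and $\|\tilde r-r\|\le5\varepsilon\|r\|$.
\end{corollary}

\begin{proof}
For $\sigma=0$ this is the theorem. For $\sigma>0$ we have
$\widetilde G\succeq\frac12\sigma I$, so $\|\hat x\|\le4\|r\|/\sigma$. Move
$(\widetilde G-G)\hat x$, whose norm is at most $4\varepsilon\|r\|$, to the
right-hand side.
\end{proof}

The distance from $\widetilde B_k$ to $B_k$ depends on how sensitive $B_k$ is to
its pairs, which is a property of the problem. One simple estimate gives a
residual bound for the original system.

\begin{corollary}\label{cor:res}
Suppose that the eigenvalues of $B_0,\dots,B_k$ lie in $[\lambda,K\lambda]$ and
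that $k\varepsilon\sqrt K$ is below a sufficiently small absolute constant. Then
$(1-\psi)B_k\preceq\widetilde B_k\preceq(1+\psi)B_k$ with
$\psi=O(k\varepsilon\sqrt K)$, and hence
\[
\|r-(B_k+G)\hat x\|\le(\psi\|B_k\|+\varepsilon\nu)\|\hat x\|+\varepsilon\|r\|.
\]
\end{corollary}

\begin{proof}
Fix $j$, drop the index from the pairs, and let $\|v\|_{B_{j+1}}=1$, so that
$\|v\|\le\lambda^{-1/2}$. Put $\phi=\min_t\|v-ts\|_{B_j}\le1$, and define
$\tilde\phi$ in the same way from $\tilde s$. The minimizer satisfies
$\|ts\|\le2\lambda^{-1/2}$, so $\tilde\phi\le\phi+2\varepsilon\sqrt K$. If
$\tilde\phi\le\phi$, the same argument with $s$ and $\tilde s$ exchanged gives
$\phi\le\tilde\phi+O(\varepsilon\sqrt K)$.

From $y=B_{j+1}s$ we get $\|y\|^2\le K\lambda\,y^Ts$ and
$\|s\|^2\le y^Ts/\lambda$. So perturbing the pair changes $y^Tv/\sqrt{y^Ts}$ by
$O(\varepsilon\sqrt K)$. By \eqref{eq:var}, $\Bc(B_j,\tilde s,\tilde y)$ lies
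between $(1\pm O(\varepsilon\sqrt K))B_{j+1}$. Formula \eqref{eq:var} also shows
that a relation $c^{-1}B_j\preceq\widetilde B_j\preceq cB_j$ with $c\ge1$ persists
when both matrices are updated by the same pair. Induction on $j$ completes the
proof.
\end{proof}

We close with two remarks. First, the theorem needs no product routine if the
solver accepts $a=\nu>0$. The matrix $N=\nu(G+\nu I)^{-1}$ has its eigenvalues in
$[1/2,1]$, so the solver applies it with relative error $O(u+u_G)$. The iteration
$w\leftarrow w+v-Nw$ contracts by a factor $1/2$ towards $v+Gv/\nu$. After
$\lceil\log_2(1/u)\rceil$ steps from $w=0$, we have
$\nu(w-v)=Gv+O(u+u_G)\nu\|v\|$.

Second, the theorem also holds for limited-memory DFP matrices. The inverse of
such a matrix is the L-BFGS matrix generated from $\gamma I$ by the pairs
$(y_j,s_j)$. Run Steps 1 and 2 on these data, and replace $\Lambda$ and $\alpha$ by
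their computed inverses. Rounding the inverses is one more congruence $I+O(u)$,
so Lemma~\ref{lem:fact} holds for the DFP matrix. The rest of the proof uses only
that lemma and orthogonal invariance.

\section{Examples}

This section shows that the change of algorithm cannot be avoided, even under
the hypotheses \eqref{eq:old}. Both examples are worked out by hand.

\subsection{A breakdown with two pairs}
Let $n=1$, $k=2$, $\gamma=G=1$, $s_0=s_1=2^{28}$ and $y_0=y_1=2^{-28}$. Then
\eqref{eq:old} holds with $\delta=\eta=1$ and $\epsilon=1/2$, and
$B_2+G=1+2^{-56}$. In \eqref{eq:unroll} we have $a_0=1$ and $b_0=2^{-28}$. In IEEE
double precision, with the brackets as written there, $B_1s_1$ is computed as
$2^{28}+\fl(2^{-28}-2^{28})=0$. The vector $a_1$ is then $0/0$, so the recursion
of \cite{EJM} breaks down.

\subsection{Exponential amplification with well-scaled pairs}
Let $n=2$, $\gamma=1$, $G=I$, $r=e_2$ and $k=2\ell+1$. Let $s_j=e_1$ for even $j$
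and $s_j=e_2$ for odd $j$, and put
\begin{equation}\label{eq:ex}
y_j=s_j+t_js_{j+1},\qquad
t_j=\begin{cases}2,&j<\ell,\\-1/2,&j\ge\ell.\end{cases}
\end{equation}
Then \eqref{eq:old} holds with $\delta=1$, $\eta=5k$ and $\epsilon=1/2$.

\begin{theorem}\label{thm:ex}
Let $u$ be sufficiently small, and let $\ell$ be the least integer with
$4^\ell u\ge12$, so that $k=\log_2(1/u)+O(1)$. Consider the system
\eqref{eq:main} with the data \eqref{eq:ex}.
\begin{enumerate}
\item[(i)] The condition number of $B_k+G$ is less than $3$. Algorithm
\ref{alg:main}, with $\nu=1$ and $u_G=O(u)$, computes $x$ with relative error
$O(k^4u)$.
\item[(ii)] For each of the forms \eqref{eq:unroll} and \eqref{eq:compact}, one
relative error of size at most $u$, in a single inner product, can cause a
relative error of at least $0.09$ in $x$, although all other operations and the
final solve are exact. The backward error of the result, in the sense of
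Theorem~\ref{thm:main}, is at least $c/k$ for an absolute constant $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $J$ be the rotation of $\R^2$ by a right angle. For arbitrary pairs in $\R^2$,
put $h_j=s_j^TB_js_j/\det B_j$ and $\rho_j=y_j^Ts_j$. Then
\begin{equation}\label{eq:2d}
B_{j+1}=h_j^{-1}(Js_j)(Js_j)^T+y_jy_j^T/\rho_j,\qquad\det B_{j+1}=\rho_j/h_j,
\end{equation}
and therefore
\begin{equation}\label{eq:rec}
h_{j+1}=\frac{(s_{j+1}^TJs_j)^2}{\rho_j}
+\Bigl(\frac{y_j^Ts_{j+1}}{\rho_j}\Bigr)^2h_j .
\end{equation}
For the pairs \eqref{eq:ex} this reads $h_0=1$, $h_{j+1}=1+t_j^2h_j$. Thus
$h_\ell=(4^{\ell+1}-1)/3$ and $h_{2\ell}=\frac83-\frac53\,4^{-\ell}\ge\frac94$.
Moreover,
\begin{equation}\label{eq:sol}
B_k+G=\begin{pmatrix}2&-1/2\\-1/2&5/4+1/h_{2\ell}\end{pmatrix},\qquad
x=\frac1{9/8+1/h_{2\ell}}\begin{pmatrix}1/4\\1\end{pmatrix}.
\end{equation}
The eigenvalues of this matrix lie in $[1,3)$.

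Perturb the pairs, $G$ and $r$ by relative amounts $\varepsilon$, with
$k\varepsilon$ small. Then $h_0$ and both coefficients in \eqref{eq:rec} are
multiplied by $1+O(\varepsilon)$. All terms are positive, so $h_{2\ell}$ is
multiplied by $1+O(k\varepsilon)$. By \eqref{eq:2d}, $B_k$ changes by
$O(k\varepsilon)$, and hence so does $x$. Theorem~\ref{thm:main} now gives (i). The
same estimate shows that the last assertion of (ii) follows from the first.

For (ii), let $p=s_\ell^TB_\ell s_\ell=4+1/h_{\ell-1}\in[4,5]$. In
\eqref{eq:unroll}, let this inner product be computed as $p+u$. In
\eqref{eq:compact}, let the diagonal entry $s_\ell^Ts_\ell=1$ of $\Gamma$ be
computed as $1+u$. The two errors have the same effect. Indeed, $B_k$ is the Schur
complement of $\Gamma$ in
$\left(\begin{smallmatrix}\Gamma&\Psi^T\\\Psi&B_0\end{smallmatrix}\right)$.
Eliminating the rows and columns of the first $j$ pairs leaves a matrix of the
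same form, with $B_j$ in place of $B_0$. So the error in $\Gamma$ adds $u$ to the
pivot $p$.

In both cases $B_{\ell+1}$ is replaced by
\[
\widehat B_{\ell+1}=B_{\ell+1}+\phi\,vv^T,\qquad
v=B_\ell s_\ell=ps_\ell+2s_{\ell+1},\qquad
\phi=\frac1p-\frac1{p+u}\in\Bigl[\frac u{30},\frac u{16}\Bigr],
\]
and the remaining updates are applied exactly to this matrix. Since
$\widehat B_{\ell+1}\succeq y_\ell y_\ell^T+\phi vv^T$, we have
\[
\det\widehat B_{\ell+1}\ge\phi\,(2+p/2)^2\ge\frac u2,\qquad
s_{\ell+1}^T\widehat B_{\ell+1}s_{\ell+1}=\frac1{h_\ell}+\frac14+4\phi\le\frac12 .
\]
So the perturbed sequence has $\hat h_{\ell+1}\le1/u$, and \eqref{eq:rec} gives
$\hat h_{2\ell}\le\frac43+4^{1-\ell}/u\le\frac53$. By \eqref{eq:sol}, the relative
error in $x$ is at least
\[
1-\frac{9/8+4/9}{9/8+3/5}>0.09 .\qedhere
\]
\end{proof}

The memory in Theorem~\ref{thm:ex} is $k=29$ for $u=2^{-24}$ and $k=59$ for
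$u=2^{-53}$. Part (ii) concerns an error that the standard model permits, not a
particular IEEE computation. It shows that, in this model, neither form admits a
forward or backward error bound equal to $u$ times a polynomial in $n$, $k$,
$1/\delta$, $\eta$, $1/\epsilon$ and the condition number of $B_k+G$. This remains
true however accurately the low-rank system is solved.

\section{Conclusion}

We have given a direct method for shifted L-BFGS systems that is backward stable
in the pairs, the shift and the right-hand side. It applies to all pairs of
positive curvature and all positive-semidefinite shifts. It uses about twice as
many shifted solves as the recursion of \cite{EJM}, and its other work has the
same order $nk^2$ when $n$ is large.

The results are theoretical. We have not optimized the constants or the powers of
$k$, overflow and underflow are excluded, and no implementation has been tested.
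Two questions remain open: whether the same guarantee holds for indefinite shifts
and the symmetric rank-one update, and whether the factorization can be updated
stably in $O(nk)$ operations when the oldest pair is dropped.

\begin{thebibliography}{99}

\bibitem{BuNS} J.~R. Bunch, C.~P. Nielsen and D.~C. Sorensen, Rank-one
modification of the symmetric eigenproblem, \emph{Numer. Math.} 31 (1978), 31--48.

\bibitem{BGZY} O.~Burdakov, L.~Gong, S.~Zikrin and Y.~Yuan, On efficiently
combining limited-memory and trust-region techniques, \emph{Math. Program.
Comput.} 9 (2017), 101--134.

\bibitem{BNS} R.~H. Byrd, J.~Nocedal and R.~B. Schnabel, Representations of
quasi-Newton matrices and their use in limited memory methods, \emph{Math.
Program.} 63 (1994), 129--156.

\bibitem{EI} S.~C. Eisenstat and I.~C.~F. Ipsen, Relative perturbation techniques
for singular value problems, \emph{SIAM J. Numer. Anal.} 32 (1995), 1972--1988.

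\bibitem{EJM} J.~B. Erway, V.~Jain and R.~F. Marcia, Shifted L-BFGS systems,
arXiv:1209.5141 (2012).

\bibitem{EM12} J.~B. Erway and R.~F. Marcia, Limited-memory BFGS systems with
diagonal updates, \emph{Linear Algebra Appl.} 437 (2012); arXiv:1112.6060.

\bibitem{EM15} J.~B. Erway and R.~F. Marcia, On efficiently computing the
eigenvalues of limited-memory quasi-Newton matrices, \emph{SIAM J. Matrix Anal.
Appl.} 36 (2015); arXiv:1411.7301.

\bibitem{EM17} J.~B. Erway and R.~F. Marcia, On solving large-scale
limited-memory quasi-Newton equations, arXiv:1510.06378 (2015).

\bibitem{GS} D.~Goldfarb and K.~Scheinberg, A product-form Cholesky factorization
method for handling dense columns in interior point methods for linear
programming, \emph{Math. Program.} 99 (2004), 1--34.

\bibitem{Golub} G.~H. Golub, Some modified matrix eigenvalue problems, \emph{SIAM
Rev.} 15 (1973), 318--334.

\bibitem{Gov} W.~Govaerts, Stable solvers and block elimination for bordered
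systems, \emph{SIAM J. Matrix Anal. Appl.} 12 (1991), 469--483.

\bibitem{GE} M.~Gu and S.~C. Eisenstat, A stable and efficient algorithm for the
rank-one modification of the symmetric eigenproblem, \emph{SIAM J. Matrix Anal.
Appl.} 15 (1994), 1266--1276.

\bibitem{HN25} B.~Hashemi and Y.~Nakatsukasa, Instability of the Sherman--Morrison
formula and stabilization by iterative refinement, arXiv:2510.01696 (2025).

\bibitem{HN26} B.~Hashemi and Y.~Nakatsukasa, Error bounds for the
Sherman--Morrison formula and its modification with improved stability,
arXiv:2609.12266 (2026).

\bibitem{Higham} N.~J. Higham, \emph{Accuracy and Stability of Numerical
Algorithms}, 2nd ed., SIAM, 2002.

\bibitem{MBGD} L.~Ma, C.~Boutsikas, M.~Ghadiri and P.~Drineas, A note on the
stability of the Sherman--Morrison--Woodbury formula, arXiv:2504.04554 (2025).

\bibitem{NW} J.~Nocedal and S.~J. Wright, \emph{Numerical Optimization}, 2nd ed.,
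Springer, 2006.

\bibitem{RMO} F.~Rahbarnia, D.~Monnet and D.~Orban, A modified quasi-Newton method
for unconstrained optimization with nonpositive curvature detection and
structured complexity, arXiv:2611.25133 (2026).

\bibitem{Yip} E.~L. Yip, A note on the stability of solving a rank-$p$
modification of a linear system by the Sherman--Morrison--Woodbury formula,
\emph{SIAM J. Sci. Statist. Comput.} 7 (1986), 507--513.

\end{thebibliography}

\end{document}
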